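# Predicting every binary sequence as well as if it came from a biased coin

Claude

*Autonomous unpublished manuscript*

## Abstract

Freund showed that the exponential weights algorithm predicts a binary sequence of length $T$ with regret $(c/2)\ln T+O(1)$ relative to the best biased coin. The constant $c$ is the maximum of a function $\kappa(\theta)$ that measures the curvature of the loss at the bias $\theta$. For every proper loss with Hölder continuous $\kappa$, we give an algorithm whose regret on every sequence is at most $(\kappa(\hat\theta)/2)\ln T+O(1)$, where $\hat\theta$ is the fraction of ones. The algorithm does not know $T$, and the bound is uniform in $\hat\theta$. For the square loss, the coefficient of $\ln T$ drops from $1/4$ to $\hat\theta(1-\hat\theta)$. We prove that the bound is tight up to an additive constant, even on sequences that are generated by a coin.

The function $\kappa$ is constant only for multiples of the log loss. For the log loss we give a fixed prior whose regret is within $0.0759$ of the min-max regret at every length, and we show that no algorithm stays within $0.0758$. The corresponding gap for Jeffreys' prior tends to $0.3466$.

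## 1 Introduction

How much harder is it to predict an arbitrary binary sequence than to predict the tosses of a coin with the same frequency of ones? We show that, for a wide class of losses, the difference in regret is bounded by a constant. We first describe the problem and what is known about it.

At time $t$ an algorithm $A$ has seen the bits $x_1,\dots,x_{t-1}$. It outputs $p_t\in[0,1]$, sees $x_t$, and pays $\ell(p_t,x_t)$. Its regret on $\mathbf x^T=x_1,\dots,x_T$ is

$$R(A,\mathbf x^T)=\sum_{t=1}^T\ell(p_t,x_t)-\min_{p\in[0,1]}\sum_{t=1}^T\ell(p,x_t).$$

Let $\hat\theta$ be the fraction of ones in $\mathbf x^T$. Following Freund [6], we write $R_{\rm WC}(A,T,\hat\theta)$ for the largest regret over sequences with given $T$ and $\hat\theta$, and $R_{\rm WC}(A,T)$ for its maximum over $\hat\theta$.

We call a loss *regular* if, up to a term that depends only on the outcome,

$$\ell(p,1)=\int_p^1\frac{\kappa(v)}{v}\,dv,\qquad \ell(p,0)=\int_0^p\frac{\kappa(v)}{1-v}\,dv \tag{1}$$

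for a continuous function $\kappa:[0,1]\to[0,\infty)$. This is the usual integral form of a proper loss [15]. The derivative in $p$ of $\theta\ell(p,1)+(1-\theta)\ell(p,0)$ is $\kappa(p)(p-\theta)/(p(1-p))$, so $p=\theta$ is an optimal prediction for a coin of bias $\theta$. We use the convention $0\cdot\infty=0$.

The log loss $\ell_{\log}$ has $\kappa\equiv1$, and the square loss $(x-p)^2$ has $\kappa(v)=2v(1-v)$. Every proper loss that is twice continuously differentiable on $[0,1]$ is regular, with $\kappa$ Lipschitz. An improper loss is covered if it becomes regular when each $\theta$ is replaced by the optimal prediction for $\theta$.

Put $c=\max\kappa$ and assume $c>0$. This is the mixability constant that governs the exponential weights algorithm [4, 8, 11, 19]. Earlier work gives three kinds of results.

- **Individual sequences.** Freund's Theorem 1 bounds $R_{\rm WC}(A,T,\hat\theta)$ by $(c/2)\ln T+O(1)$ for each fixed $0<\hat\theta<1$. He makes the bound uniform in $\hat\theta$ for the log loss and the square loss. Yamanishi [25] and Vovk [20] prove bounds of this type for other model classes. In all of them the coefficient of $\ln T$ is the same for every sequence.

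- **Random sequences.** If the bits are tosses of a coin with bias $\theta$, predicting with the estimated bias costs about $\kappa(\theta)/(2t)$ at time $t$. The coefficient of $\ln T$ is then $\kappa(\theta)/2$. See Grünwald and de Rooij [7] for a result of this kind.

- **The log loss.** Here the two coefficients agree, and the issue is the additive constant. Freund's Theorem 3 bounds the regret of the Bayes algorithm with Jeffreys' prior (BJ) by $\frac12\ln(T+1)+1$. BJ is asymptotically min-max optimal except when $\hat\theta$ is very close to 0 or 1.

Our main result is that the coefficient for random sequences can be attained on all sequences. If $\kappa$ is Hölder continuous, there is a single algorithm $A$ such that

$$R_{\rm WC}(A,T,\hat\theta)\le\frac{\kappa(\hat\theta)}2\ln T+O(1), \tag{2}$$

uniformly in $T$ and $\hat\theta\in[0,1]$. If $\kappa$ is only continuous, the same holds with $o(\ln T)$ in place of $O(1)$. We also prove a matching lower bound. For the square loss we obtain the explicit bound $\hat\theta(1-\hat\theta)\ln T+1/2$.

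Inequality (2) lowers the leading term of Freund's bound wherever $\kappa(\hat\theta)<c$. For the log loss there is no such $\hat\theta$. In that case we determine, to four decimal places, how close one algorithm can stay to the min-max regret at all lengths together.

Section 2 describes the algorithm, Section 3 proves (2), and Section 4 proves the lower bound. Section 5 treats the log loss, and Section 6 compares our bounds with earlier ones. Sections 7 and 8 treat the square loss and larger alphabets. Section 9 lists open problems. The remaining proofs are in the appendices.

## 2 The algorithm

Write $\theta_t$ for the fraction of ones in $\mathbf x^t$. If $a$ of the first $t-1$ bits are ones, BJ predicts $q_t=(a+1/2)/t$, which is the Krichevsky–Trofimov rule [10]. As we shall see, this rule pays about $\kappa(\theta_{t-1})/(2t)$ at time $t$. These payments depend on the whole path. A sequence can keep its frequency near a maximizer of $\kappa$ for a fixed fraction of the time, collect nearly $(c/2)\ln T$, and only then move to $\hat\theta$.

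We therefore shift the prediction slightly in the direction in which $\kappa$ decreases. If the frequency moves that way, the algorithm wins back the difference. The second-order costs of the shifts have a finite sum. The idea of steering the loss toward a prescribed function of the sequence goes back to Cover [1]; see also [5].

In this section and the next we divide the loss by $c$, and we use only that $0\le\kappa\le1$. Extend $\kappa$ to the real line by the constants $\kappa(0)$ and $\kappa(1)$, and let

$$\omega(r)=\max_{|u-v|\le r}|\kappa(u)-\kappa(v)|.$$

The function $\kappa$ may fail to be differentiable, and a shift has no effect where $\kappa$ vanishes. So we truncate and smooth it. For $s\ge1$ put

$$r_s=s^{-1/8},\qquad \eta_s=r_s+2\omega(r_s),\qquad f_s=\max(\kappa,\eta_s),$$

$$\kappa_s(\theta)=\frac1{r_s^2}\int_{-r_s}^{r_s}(r_s-|u|)f_s(\theta+u)\,du,\qquad g_t(\theta)=\sum_{s=1}^t\frac{\kappa_s(\theta)}{2s}.$$

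The value $g_t(\theta_t)$ is the regret at which the algorithm aims.

**Lemma 1.** *We have $|\kappa_s-\kappa|\le2\eta_s$, $|g_t'|\le4t^{1/8}$ and $|g_t''|\le4t^{1/4}$. If $g_t'(\theta)\ne0$, then $\kappa\ge r_t$ on $[\theta-r_t,\theta+r_t]$.*

**Proof.** The first claim follows from $|f_s(\theta+u)-\kappa(\theta)|\le\eta_s+\omega(r_s)$ for $|u|\le r_s$. Next,

$$\kappa_s'(\theta)=r_s^{-2}\int_0^{r_s}\big(f_s(\theta+u)-f_s(\theta-u)\big)du,$$

$$\kappa_s''(\theta)=r_s^{-2}\big(f_s(\theta+r_s)-2f_s(\theta)+f_s(\theta-r_s)\big).$$

Any two values of $f_s$ differ by at most 1. Hence $|\kappa_s'|\le s^{1/8}$ and $|\kappa_s''|\le2s^{1/4}$, and summation gives the bounds on $g_t'$ and $g_t''$.

If $g_t'(\theta)\ne0$, then for some $s\le t$ the function $f_s$ is not constant on $[\theta-r_s,\theta+r_s]$. So $\kappa>\eta_s$ somewhere on that interval, and $\kappa\ge\eta_s-2\omega(r_s)=r_s\ge r_t$ on all of it. ■

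**Algorithm $A$.** Predict $p_1=1/2$. For $t\ge2$ let $\beta_t=g_t'(\theta_{t-1})/t$, and predict the solution $p_t$ nearest to $q_t$ of

$$\int_{p_t}^{q_t}\frac{\kappa(v)}{v(1-v)}\,dv=\beta_t. \tag{3}$$

**Lemma 2.** *Equation (3) has a solution in $(0,1)$, and for $x\in\{0,1\}$,*

$$\ell(p_t,x)-\ell(q_t,x)\le\beta_t(x-\theta_{t-1})+8t^{-13/8}.$$

**Proof.** If $\beta_t=0$, then $p_t=q_t$. Otherwise change the variable in (3) to $z=\ln(v/(1-v))$, so that the integrand becomes $\kappa\,dz$.

Moving $z$ from its value at $q_t$ by at most $|\beta_t|/r_t\le4t^{-3/4}$ moves $v$ by at most $t^{-3/4}$. Also $|q_t-\theta_{t-1}|\le1/(2t)$. Since $t\ge2$, all these $v$ satisfy

$$|v-\theta_{t-1}|\le t^{-3/4}+\frac1{2t}\le\min(r_t,\,2t^{-3/4}).$$

By Lemma 1, $\kappa\ge r_t$ in this range, so the integral takes the value $\beta_t$ within the range. Finally, (1) gives

$$\ell(p_t,x)-\ell(q_t,x)=\int_{p_t}^{q_t}(x-v)\frac{\kappa(v)}{v(1-v)}\,dv .$$

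Replacing $x-v$ by $x-\theta_{t-1}$ changes the integral by at most $2t^{-3/4}|\beta_t|\le8t^{-13/8}$. ■

## 3 The basic bound

For a regular loss in its original scale, define

$$D(T)=c+\int_{1/T}^1\frac{\omega(r)}r\,dr .$$

Always $D(T)=o(\ln T)$. If $\kappa$ is Hölder continuous, or just satisfies Dini's condition, then $D(T)$ is bounded.

**Theorem 1.** *There is an absolute constant $K$ such that, for every regular loss, every $T\ge1$ and every $\hat\theta\in\{0,1/T,\dots,1\}$,*

$$R_{\rm WC}(A,T,\hat\theta)\le\frac{\kappa(\hat\theta)}2\ln T+K\,D(T).$$

Uniformity up to the endpoints comes from a one-step estimate for BJ, which takes the place of the Laplace method. Its error term can be large, but only when a rare symbol occurs. Let $L_t^*$ be the loss of the best coin on $\mathbf x^t$, and let $k_t$ be the number of occurrences of the symbol $x_t$ in $\mathbf x^t$.

**Lemma 3.** *For $t\ge2$,*

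$$\ell(q_t,x_t)-(L_t^*-L_{t-1}^*)\le\frac{\kappa(\theta_{t-1})}{2(t-1)}+\frac{2\omega(1/k_t)}{k_t}.$$

**Proof.** By exchanging the two symbols we may assume that $x_t=1$. Let $\mathbf x^{t-1}$ contain $a$ ones and $b$ zeros, so that $k_t=a+1\le t$.

The function $y\mapsto\min_p\big(y\ell(p,1)+b\ell(p,0)\big)$ is concave, with supergradient $\ell(y/(y+b),1)$ at each $y>0$. It is continuous at $y=0$ because $0\le\ell\le\ell_{\log}$. Hence, with $v_u=(a+u)/(t-1+u)$,

$$L_t^*-L_{t-1}^*=\int_0^1\ell(v_u,1)\,du .$$

The left side of the lemma therefore equals $\int_0^1\int_{q_t}^{v_u}\kappa(v)v^{-1}dv\,du$. Both $q_t$ and $v_u$ are within $1/t$ of $\theta_{t-1}$, so this is at most

$$\kappa(\theta_{t-1})\int_0^1\ln\frac{v_u}{q_t}\,du+\omega(1/t)\int_0^1\Big|\ln\frac{v_u}{q_t}\Big|\,du .$$

Now

$$\ln\frac{v_u}{q_t}=\ln\frac{a+u}{a+1/2}+\ln\frac t{t-1+u}.$$

The first term has a nonpositive integral, by Jensen's inequality. The integral of its absolute value is $\ln2$ if $a=0$ and at most $1/(2a)$ otherwise, hence at most $1/k_t$.

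The second term lies between 0 and $(1-u)/(t-1)$. Its integral is thus at most $1/(2(t-1))$, which is at most $1/k_t$. Since $\omega(1/t)\le\omega(1/k_t)$, the lemma follows. ■

**Proof of Theorem 1.** Both sides scale with the loss, so we take $c=1$. Fix a sequence and let $\Phi_t=R(A,\mathbf x^t)-g_t(\theta_t)$. Then $\Phi_1\le\ln2$.

For $t\ge2$ we have $\theta_t-\theta_{t-1}=(x_t-\theta_{t-1})/t$. Taylor's formula and Lemma 1 give

$$g_t(\theta_t)-g_{t-1}(\theta_{t-1})\ge\beta_t(x_t-\theta_{t-1})-2t^{-7/4}+\frac{\kappa(\theta_{t-1})}{2t}-\frac{\eta_t}t .$$

The increase in regret at time $t$ is bounded by the sum of the right sides in Lemmas 2 and 3. When we subtract, the terms containing $\beta_t$ cancel, and

$$\Phi_t-\Phi_{t-1}\le\frac1{2t(t-1)}+10t^{-13/8}+\frac{\eta_t}t+\frac{2\omega(1/k_t)}{k_t}.$$

The first two terms are summable. Comparison with an integral gives

$$\sum_{t\le T}\frac{\eta_t}t\le\sum_{t\ge1}t^{-9/8}+2\omega(1)+16\int_{T^{-1/8}}^1\frac{\omega(r)}r\,dr=O(D(T)).$$

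Each value of $k_t$ occurs at most twice along the sequence. So the last terms sum to at most $4\sum_{k\le T}\omega(1/k)/k\le4D(T)$.

Hence $\Phi_T\le O(D(T))$. By Lemma 1,

$$g_T(\hat\theta)\le\frac{\kappa(\hat\theta)}2(1+\ln T)+\sum_{t\le T}\frac{\eta_t}t,$$

and the theorem follows. All the implied constants are absolute. ■

## 4 A matching lower bound

An algorithm can beat Theorem 1 at one value of $\hat\theta$, for instance by always predicting that value. The next theorem shows that it cannot do so at many values, even when the sequence is random.

**Theorem 2.** *Let the loss be regular, let $B$ be any algorithm, and let $u>0$. Draw a bias uniformly from $[0,1]$ and toss that coin forever. With probability at least $1-e^{-u/c}$, for all $T\ge1$ simultaneously,*

$$R(B,\mathbf x^T)>\frac{\kappa(\theta_T)}2\ln T-(K+1)D(T)-u. \tag{4}$$

*In particular, for each $T$, the inequality*

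$$R_{\rm WC}(B,T,\hat\theta)>\frac{\kappa(\hat\theta)}2\ln T-(K+1)D(T)-u$$

*holds for all but a fraction $e^{-u/c}$ of the $T+1$ values of $\hat\theta$.*

Thus the coefficient $\kappa(\hat\theta)/2$ cannot be lowered on any interval, even by an algorithm that knows $T$. When $D$ is bounded, Theorem 1 is tight up to an additive constant.

For the log loss, converses of this type are due to Rissanen [14] and to Weinberger, Merhav and Feder [22]. We reduce to that case by applying Theorem 1 to the loss $c\ell_{\log}-\ell$. That this loss is proper is the characterization of mixability in [4].

**Proof.** Let $\bar\ell=c\ell_{\log}-\ell$ be the regular loss defined by $\bar\kappa=c-\kappa$. This function lies in $[0,c]$ and has modulus $\omega$. By Theorem 1 there is an algorithm $\bar A$ whose regret under $\bar\ell$ satisfies

$$\bar R(\bar A,\mathbf x^T)\le\frac{c-\kappa(\theta_T)}2\ln T+KD(T). \tag{5}$$

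We claim that for any two predictions $p$ and $\bar p$,

$$S:=\sum_{x\in\{0,1\}}e^{-(\ell(p,x)+\bar\ell(\bar p,x))/c}\le1 .$$

If $S>0$, normalize the two summands to obtain a coin $\theta$. Then

$$\ell(p,x)+\bar\ell(\bar p,x)=\ell(\theta,x)+\bar\ell(\theta,x)-c\ln S .$$

Average over $x$ drawn from this coin. Since $\theta$ is an optimal prediction for both losses, $\ln S\le0$.

Let $P$ be the law of the random sequence. Let $L_T$ be the total $\ell$-loss of $B$, and let $\bar L_T$ be the total $\bar\ell$-loss of $\bar A$. By the claim,

$$M_T=e^{-(L_T+\bar L_T)/c}/P(\mathbf x^T)$$

is a nonnegative supermartingale with $M_0=1$.

Suppose that $\mathbf x^T$ has $a$ ones, and put $P^*=\theta_T^a(1-\theta_T)^{T-a}$. We have $1/P(\mathbf x^T)=(T+1)\binom Ta$ and $\binom TaP^*\ge(2T)^{-1/2}$. The latter is trivial for $a\in\{0,T\}$ and follows from [2, Lemma 17.5.1] otherwise. Hence $P^*/P(\mathbf x^T)\ge\sqrt{T/2}$.

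The best coin for both losses is $\theta_T$, so

$$L_T+\bar L_T=R(B,\mathbf x^T)+\bar R(\bar A,\mathbf x^T)-c\ln P^* .$$

Together with (5), this gives

$$c\ln M_T\ge\frac{\kappa(\theta_T)}2\ln T-(K+1)D(T)-R(B,\mathbf x^T).$$

If (4) fails for some $T$, then $\sup_TM_T\ge e^{u/c}$. By the maximal inequality for nonnegative supermartingales, this has probability at most $e^{-u/c}$. The last statement follows because $\theta_T$ is uniform on its $T+1$ values. ■

## 5 Log-loss

For the log loss and a known length $T$, the min-max regret is $\ln Z_T$ (Shtarkov [16]), where

$$Z_T=\sum_{a=0}^T\binom Ta\Big(\frac aT\Big)^a\Big(1-\frac aT\Big)^{T-a}.$$

The optimal algorithm depends on $T$. We ask how close a single algorithm can stay to $\ln Z_T$ at every length.

With this loss, the exponential weights algorithm EW is the Bayes algorithm for its prior. Let $J(dp)=dp/(\pi\sqrt{p(1-p)})$ be Jeffreys' prior, and let $j_n=\int p^nJ(dp)=\binom{2n}n4^{-n}$. With $L=2000$, and with $\delta_0,\delta_1$ denoting point masses, define the probability measure

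$$\mu=\frac{\big(1+p^L+(1-p)^L\big)J+(0.039425-j_L)(\delta_0+\delta_1)}{1.07885}. \tag{6}$$

This is a mixture of three Beta distributions and two atoms, so each prediction takes a constant number of arithmetic operations.

**Theorem 3.** *For the log loss the following hold.*

*(a) With the prior (6), $R_{\rm WC}(\mathrm{EW},T)<\ln Z_T+0.0759$ for every $T\ge1$.*

*(b) Every algorithm $B$ has $R_{\rm WC}(B,T)>\ln Z_T+0.0758$ for some $T$.*

*(c) If only the lengths $T\ge N$ count, then as $N\to\infty$,*

$$\inf_B\ \sup_{T\ge N}\big(R_{\rm WC}(B,T)-\ln Z_T\big)=(1+o(1))\,\frac23\sqrt{\frac2{\pi N}} .$$

The proof is in Appendix A. The obstruction in (b) is a conflict between the two constant sequences of length 7 and the very long sequences.

## 6 Comparison to other results

**The log loss.** The regret of BJ is at most $\frac12\ln T+\ln2$ [23], and its excess over $\ln Z_T$ tends to $\frac12\ln2\approx0.3466$. Xie and Barron [24] make the excess tend to zero by adding prior mass near the endpoints, in a way that depends on $T$. Takeuchi and Barron [17] extend this to general families. The prior (6) uses the same idea of extra mass near the endpoints.

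Watanabe and Roos [21] proved that no algorithm that is independent of $T$ has excess tending to zero. Our lower bound, like theirs, plays one length against another. Theorem 3 determines the size of the unavoidable excess.

**The square loss.** For a known $T$, Takimoto and Warmuth [18] found the min-max regret, which is $\frac14(\ln T-\ln\ln T)+o(1)$. Their algorithm incurs this regret on every binary sequence. So their bound is smaller than ours by about $\frac14\ln\ln T$ at $\hat\theta=1/2$, and larger by a constant factor at every other fixed $\hat\theta$.

**Sequence-dependent bounds.** Hazan and Kale [9] and Orabona, Cesa-Bianchi and Gentile [13] replace $T$, inside the logarithm, by the variation of the sequence or by the loss of the best model. For fixed $0<\hat\theta<1$ these quantities are proportional to $T$, so the coefficient of $\ln T$ does not change. We know of no earlier bound for individual sequences with the coefficient $\kappa(\hat\theta)/2$ for nonconstant $\kappa$.

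Freund's Theorem 1 has an explicit additive constant, and we have not optimized ours. At a maximizer of $\kappa$, our Theorem 1 does not improve on his pointwise bound.

## 7 Square loss

For the square loss no smoothing is needed. Let $S_t=\sum_{s\le t}(2x_s-1)$, and define

$$\alpha_1=\tfrac12,\qquad \alpha_t=\frac{\sqrt{1+4\alpha_{t-1}}-1}2\quad(t\ge2).$$

Algorithm $A_2$ predicts the point of $[0,1]$ nearest to $(1+\alpha_tS_{t-1})/2$.

The recursion $\alpha_{t-1}=\alpha_t+\alpha_t^2$ is due to Takimoto and Warmuth [18], who solve it backward from $\alpha_T=1/T$. Malek and Bartlett [12] run its matrix version forward, against a constrained adversary. We run it forward without end and without constraints. Eventually $\alpha_t$ exceeds $1/(t-1)$, and from then on the rule pushes the empirical frequency away from $1/2$.

**Theorem 4.** *For the square loss, every $T\ge1$ and every $\hat\theta$,*

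$$R_{\rm WC}(A_2,T,\hat\theta)\le\hat\theta(1-\hat\theta)\ln\frac{T+1}{2e}+\frac12\ \le\ \hat\theta(1-\hat\theta)\ln T+\frac12 .$$

The proof is in Appendix B. At $\hat\theta=0.1$, for example, the coefficient of $\ln T$ is $0.09$, against $0.25$ in Freund's Theorem 4.

## 8 Larger alphabets

The method also applies to $m$ symbols when the loss is smooth up to the boundary. Let $\Delta$ be the probability simplex, with vertices $e_1,\dots,e_m$. Let $H$ be four times continuously differentiable on a neighborhood of $\Delta$ in its affine hull, and assume that $W=-\nabla^2H$ is positive definite on $\Delta$. All derivatives are taken within the affine hull. Define

$$\ell(p,x)=H(p)+\langle\nabla H(p),e_x-p\rangle,\qquad \kappa(\theta)=\sum_x\theta(x)\langle e_x-\theta,W(\theta)(e_x-\theta)\rangle .$$

For $m=2$ this is the function $\kappa$ of (1). Now $\hat\theta$ denotes the vector of empirical frequencies.

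**Theorem 5.** *For such a loss there are a constant $K'$ and an algorithm $A_m$ such that, for all $T$ and $\hat\theta$,*

$$R_{\rm WC}(A_m,T,\hat\theta)\le\frac{\kappa(\hat\theta)}2\ln T+K' .$$

*For every algorithm $B$ and every $T$, the average of $R_{\rm WC}(B,T,\hat\theta)-\frac12\kappa(\hat\theta)\ln T$ over all possible $\hat\theta$ is at least $-K'$.*

The proof is in Appendix C. For the Brier loss $\|e_x-p\|^2$, the bound is $(1-\|\hat\theta\|^2)\ln T+O(1)$.

## 9 Conclusions and open problems

Freund found that, under the log loss, an arbitrary sequence costs only a constant more than a random one. We have shown that this holds for every regular loss that satisfies Dini's condition, with each sequence compared to the coin of its own frequency.

Two questions remain. First, for which functions $g$ can one achieve regret $\frac12\kappa(\hat\theta)\ln T+g(\hat\theta)+o(1)$? For the log loss this trade-off is expressed by the choice of a prior, and we do not know what replaces the prior in general. Second, our proof of Theorem 5 needs the prediction to be movable in every direction. We do not know the best coefficient when the predictions form a family of lower dimension than the simplex.

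## A Proof of Theorem 3

Consider a sequence with $a$ ones and $b$ zeros, where $a+b=T$. The best coin gives it probability $P^*=a^ab^b/T^T$, and BJ gives it probability $P_J(a,b)=\Gamma(a+\frac12)\Gamma(b+\frac12)/(\pi\,T!)$. Define

$$s_T=\frac{T!\,e^T}{2T^T},\qquad h(k)=\frac{\sqrt{2\pi}\,k^ke^{-k}}{\Gamma(k+\frac12)} .$$

Then

$$P^*/P_J=s_T\,h(a)h(b). \tag{7}$$

We have $h(0)=\sqrt2$, $h(k)\to1$ as $k\to\infty$, and

$$\ln\frac{h(k)}{h(k+1)}=\ln(k+\tfrac12)-\int_k^{k+1}\ln v\,dv=-\int_0^{1/2}\ln\Big(1-\frac{u^2}{(k+1/2)^2}\Big)du .$$

This is positive, and for $k\ge1$ it is at most $1/(24k(k+1))$. So $h$ is decreasing, and

$$1<h(k)\le e^{1/(24k)}\quad(k\ge1). \tag{8}$$

Cauchy's identity gives $Z_T=(T!/T^T)\sum_{i=0}^TT^i/i!$. Ramanujan's estimate, proved in [3], states that

$$\frac{e^T}2=\sum_{i<T}\frac{T^i}{i!}+\Big(\frac13+\frac4{135(T+y_T)}\Big)\frac{T^T}{T!}\qquad\text{with }\frac2{21}\le y_T\le\frac8{45}.$$

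These facts and Stirling's formula give

$$\frac23-\frac4{135T}\le Z_T-s_T\le\frac23,\qquad \sqrt{\frac{\pi T}2}\le s_T\le\sqrt{\frac{\pi T}2}\,e^{1/(12T)} . \tag{9}$$

We also need the first values of $d_T=1/Z_T-j_T$, rounded here to six places.

| $T$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $T^TZ_T$ | 2 | 10 | 78 | 824 | 10970 | 176112 | 3309110 | 71219584 |
| $d_T$ | 0 | .025000 | .033654 | .037242 | .038774 | .039336 | .039399 | .039190 |

**Part (a).** Let $\nu=1.07885\,\mu$. Since $\ln1.07885<0.0759$, it suffices to show that

$$\int p^a(1-p)^b\,d\nu\ge P^*/Z_T .$$

By symmetry we assume $a\le b$. By (7), $j_n=1/(\sqrt2\,s_nh(n))\le(\pi n)^{-1/2}$. In particular $j_L<0.0127$, so the atoms in (6) are positive.

*Case $a=0$.* The integral is at least $j_T+j_{L+T}+0.039425-j_L$. So we need

$$d_T+(j_L-j_{L+T})\le0.039425. \tag{10}$$

Since $j_n-j_{n+1}=j_n/(2n+2)$, the term in parentheses is at most $\min(3.2\cdot10^{-6}\,T,\ 0.0127)$. For $T\le8$, (10) now follows from the table.

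For $T\ge9$, (8) and (9) give $d_T\le F(s_T)$, where

$$F(s)=\frac1{s+0.663}-\frac{0.7038}s .$$

Here $s_T\ge3.75$, and $F$ is decreasing on $[3.75,\infty)$. If $9\le T\le100$, the left side of (10) is at most $F(3.75)+0.00032<0.0393$. If $T>100$, it is at most $F(12.5)+0.0127<0.033$.

*Case $a\ge1$.* Put $\rho=h(a)h(b)s_T/Z_T$ and $\Pi=P_J(a,b+L)/P_J(a,b)$. By (7) it suffices to show that $\rho-1\le\Pi$, and we may assume $\rho>1$. Bernoulli's inequality gives

$$\Pi=\prod_{i=0}^{L-1}\Big(1+\frac{a+1/2}{b+1/2+i}\Big)^{-1}\ge\prod_{i=0}^{L-1}\Big(1+\frac1{b+i}\Big)^{-(a+1/2)}=\Big(1+\frac Lb\Big)^{-(a+1/2)} .$$

By (8), $h(a)\le1+0.043/a$ and $h(b)\le e^{1/(12T)}$. By (9), $Z_T/(s_Th(b))\ge1+\lambda_T/\sqrt T$, where

$$\lambda_T=\sqrt{\frac2\pi}\Big(\frac23-\frac4{135T}\Big)\Big(1-\frac1{6T}\Big)-\frac1{12\sqrt T}.$$

The sequence $\lambda_T$ is increasing, with $\lambda_2>0.4$ and $\lambda_{86}>0.52$. Therefore

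$$0<\rho-1\le\frac{0.043}a-\frac{\lambda_T}{\sqrt T}.$$

Using $\lambda_T>0.4$ we get $T>86$. Then $\lambda_T>0.52$, which gives $T>146a^2$. Hence $b\ge145a^2$ and

$$\Pi\ge(1+13.8/a^2)^{-(a+1/2)} .$$

There are now four possibilities.

- If $a=1$ and $T\le400$, then $\rho-1\le0.017<14.8^{-3/2}\le\Pi$.
- If $a=1$ and $T>400$, then $b\ge400$ and $\Pi\ge6^{-3/2}>0.043$.
- If $a=2$ or $a=3$, then $\Pi>0.023$ or $\Pi>0.038$ respectively. Both exceed $0.043/a$.
- If $a\ge4$, then $\Pi\ge\exp(-13.8(a+\frac12)/a^2)>e^{-3.9}>0.02>0.043/a$.

In each case $\rho-1\le\Pi$, which proves (a).

**Part (b).** An algorithm $B$ defines a probability law $Q$ on sequences, and its total loss is $-\ln Q(\mathbf x^T)$. Suppose that $R_{\rm WC}(B,T)\le\ln(CZ_T)$ for all $T\ge N$. By (7) and (8), for these $T$,

$$CQ(\mathbf x^T)\ge\frac{P^*(\mathbf x^T)}{Z_T}\ge\frac{s_T}{Z_T}P_J(\mathbf x^T).$$

Sum over all continuations of a fixed $\mathbf x^n$ and let $T\to\infty$. By (9), $CQ(\mathbf x^n)\ge P_J(\mathbf x^n)$. Thus for every $n\ge N$,

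$$C\ge\sum_{\mathbf x^n}\max\big(P^*(\mathbf x^n)/Z_n,\ P_J(\mathbf x^n)\big). \tag{11}$$

Take $N=1$ and $n=7$. Use the first entry of the maximum for the two constant sequences and the second entry for all others. This gives $C\ge1+2d_7>1.07879>e^{0.0758}$.

**Part (c).** Let $\epsilon=Z_N/s_N-1$. By (9), $\epsilon\sim\frac23\sqrt{2/(\pi N)}$.

For the upper bound, follow the law $P^*/Z_N$ for $N$ steps and the rule BJ afterwards. By (7) and the monotonicity of $h$, the regret at any $T\ge N$ is at most $\ln(Z_Ns_T/s_N)\le\ln Z_T+\epsilon$.

For the lower bound, let $X=h(a)h(b)$ for a sequence of length $N$ drawn from $P_J$. By (7), $\mathbf EX=1+\epsilon$. So (11) gives

$$C\ge\frac{\mathbf E\max(X,1+\epsilon)}{1+\epsilon}=1+\frac{\epsilon-\mathbf E\min(X-1,\epsilon)}{1+\epsilon}.$$

If $\min(a,b)\ge N^{3/4}$, then $X-1=O(N^{-3/4})=o(\epsilon)$. The opposite event has probability tending to zero, because $a/N$ converges in law to $J$, which has no atoms. Hence $\mathbf E\min(X-1,\epsilon)=o(\epsilon)$ and $\ln C\ge(1-o(1))\epsilon$. ■

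## B Proof of Theorem 4

Let $y_t=2x_t-1$ and $\alpha_0=3/4$, so that $\alpha_{t-1}=\alpha_t+\alpha_t^2$ for all $t\ge1$. Moving the prediction into $[0,1]$ cannot increase the loss. Hence, by the identity underlying [18],

$$4(x_t-p_t)^2\le(y_t-\alpha_tS_{t-1})^2=1+\alpha_t+\alpha_{t-1}S_{t-1}^2-\alpha_tS_t^2 .$$

Also $4L_T^*=T-S_T^2/T$. Put $z=S_T/T$ and $d=T-1/\alpha_T$, and note that $T(T\alpha_T-1)=d+\alpha_Td^2\ge d$. Summing over $t$ gives

$$4R(A_2,\mathbf x^T)\le\sum_{t=1}^T\alpha_t-z^2T(T\alpha_T-1)\le(1-z^2)d+\Big(\sum_{t=1}^T\alpha_t-d\Big).$$

The recursion gives $1/\alpha_t-1/\alpha_{t-1}=1-\alpha_t/(1+\alpha_t)$. Therefore $1/\alpha_T\le T+1$, and

$$d=-1+\sum_{t=2}^T\frac{\alpha_t}{1+\alpha_t}\le-1+\sum_{t=2}^T\ln(1+\alpha_t)=-1+\ln\frac{\alpha_1}{\alpha_T}\le\ln\frac{T+1}{2e}.$$

Finally,

$$\sum_{t=1}^T\alpha_t-d=\frac32+\sum_{t=2}^T\frac{\alpha_t^2}{1+\alpha_t}\le\frac32+\alpha_1-\alpha_T\le2 .$$

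Since $1-z^2=4\hat\theta(1-\hat\theta)$, the theorem follows. ■

## C Proof of Theorem 5

All implied constants depend only on the loss. Fix a compact convex neighborhood $U$ of $\Delta$ on which $H$ is smooth as assumed and $W$ is positive definite. The formula for $\ell(p,x)$ makes sense for all $p\in U$.

At time $t\ge2$ write $\theta=\theta_{t-1}$, $x=x_t$ and $u_x=\langle e_x-\theta,W(\theta)(e_x-\theta)\rangle$. We have $L_t^*=tH(\theta_t)$ and $\theta_t=\theta+(e_x-\theta)/t$. Taylor's formula gives

$$L_t^*-L_{t-1}^*=\ell(\theta,x)-\frac{u_x}{2t}+O(t^{-2}). \tag{12}$$

**Upper bound.** Let $\bar u$ be the orthogonal projection of $(u_1,\dots,u_m)$ on the vectors with coordinate sum zero. Then $\langle\bar u,e_x-\theta\rangle=u_x-\kappa(\theta)$ for every $x$. Put

$$\xi=\frac{\bar u-(\ln t)\nabla\kappa(\theta)}{2t},\qquad p=\theta+W(\theta)^{-1}\xi .$$

There is a $t_0$, depending only on the loss, such that $p\in U$ for $t\ge t_0$. Before $t_0$ the algorithm predicts the uniform distribution, at a total cost $O(1)$. From $t_0$ on it predicts the point $p_t\in\Delta$ that maximizes $H(v)-\langle\nabla H(p),v\rangle$ over $v\in\Delta$.

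Optimality of $p_t$ gives $\langle\nabla H(p_t)-\nabla H(p),e_x-p_t\rangle\le0$. Concavity gives $H(p_t)\le H(p)+\langle\nabla H(p),p_t-p\rangle$. Adding these shows that $\ell(p_t,x)\le\ell(p,x)$.

Since $\nabla_p\ell(p,x)=-W(p)(e_x-p)$,

$$\ell(p,x)=\ell(\theta,x)-\langle\xi,e_x-\theta\rangle+O(t^{-2}\ln^2t).$$

By (12), the regret increases at time $t$ by at most

$$\frac{\kappa(\theta)}{2t}+\frac{\ln t}{2t}\langle\nabla\kappa(\theta),e_x-\theta\rangle+O(t^{-2}\ln^2t).$$

Because $\kappa$ is twice continuously differentiable, this equals

$$\frac{\kappa(\theta_t)}2\ln t-\frac{\kappa(\theta_{t-1})}2\ln(t-1)+O(t^{-2}\ln^2t).$$

The main terms telescope and the errors are summable.

**Lower bound.** Draw $\vartheta$ uniformly from $\Delta$, and draw the symbols independently from $\vartheta$. Then $\theta_T$ is uniform on its possible values. The conditional law $q$ of $x_t$ given the past is Laplace's rule, so $q=\theta+O(1/t)$.

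By concavity, every prediction has conditional expected loss at least

$$H(q)=\sum_xq(x)\ell(\theta,x)-O(t^{-2}).$$

By (12), the expected regret of $B$ therefore increases at time $t$ by at least $\mathbf E\kappa(\theta_{t-1})/(2t)-O(t^{-2})$. Since $\kappa$ is Lipschitz, $\mathbf E\kappa(\theta_t)=\mathbf E\kappa(\vartheta)+O(t^{-1/2})$. Summing over $t$ gives

$$\mathbf ER(B,\mathbf x^T)\ge\tfrac12\mathbf E\kappa(\theta_T)\ln T-O(1).$$

As $R(B,\mathbf x^T)\le R_{\rm WC}(B,T,\theta_T)$, the second statement follows. ■
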